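\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Learning Potts Restricted Boltzmann Machines:\\ How Many Colors Can Carry Arbitrary External Fields?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel showed that ferromagnetic Restricted Boltzmann Machines (RBMs) with binary units can be learned in nearly quadratic time under arbitrary external fields. We determine how far this extends to units with $q\ge3$ colors. If arbitrary fields act on $s$ of the colors, the structure can be learned in time $O(n^2\log n)$ when $s\le\max(1,q-3)$. For every larger $s$, the statistical query complexity is $n^{\Theta(d)}$, where $d$ bounds the size of the Markov blankets. For non-negative fields the threshold is $\max(2,q-2)$, where earlier work allowed one color.

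For $q\ge4$, the first hard case has two colors with no field. There, any two observed nodes with a common latent neighbor have covariance bounded away from zero, so edges cannot be hidden by making nodes independent. Our lower bound relies on spontaneous symmetry breaking.
\end{abstract}

\section{Introduction}
An undirected graphical model records which variables of a distribution interact directly, and \emph{structure learning} asks for this graph given samples. For fully observed pairwise models with bounded parameters, the problem can be solved in nearly quadratic time over any finite alphabet \cite{Bre15,HKM17,KM17}. Latent variables make it much harder. Even for Restricted Boltzmann Machines (RBMs), where every edge joins an observed node to a latent node, it is as hard as learning sparse parities with noise \cite{BKM19}.

For binary units, ferromagnetism removes this obstacle. Bresler, Koehler and Moitra \cite{BKM19} gave a nearly quadratic algorithm when all external fields have the same sign. Goel \cite{Goe19} allowed fields of arbitrary sign, by proving that observed nodes with a common latent neighbor have large conditional covariance. She also asked for the most expressive class of RBMs that can be learned efficiently.

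We study this question for categorical units. A ferromagnetic \emph{Potts RBM} colors $n$ observed nodes and $m$ latent nodes with colors from $[q]$ according to
\[
\Pr[X=x,Y=y]\ \propto\ \exp\Big(\sum_{i,j}J_{ij}\one[x_i=y_j]+\sum_i h_i(x_i)+\sum_j h_j(y_j)\Big),\qquad J_{ij}\ge0 .
\]
Here $h_w\in\mathbb R^q$ is the external field at node $w$. The case $q=2$ is the setting of \cite{Goe19}. The conference version of that paper \cite{Goe20} treats every $q$, provided the fields are non-negative and act on a single color. We find the exact number of colors on which fields can be allowed.

\paragraph{Our Results.}
Our main contribution is a family of models whose structure is invisible to low-order statistics.

\begin{lemma}[Informal version of Lemma \ref{lem:models}]
For every $q\ge4$ and $r$ there are bounded-degree ferromagnetic Potts RBMs, with no field on two of the colors, in which latent nodes tie a set of observed nodes into groups of size $O(r)$. Up to exponentially small error, the joint law of any $r$ of these nodes does not depend on the grouping.
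\end{lemma}

This gives a lower bound for statistical query (SQ) algorithms, a class that contains the greedy algorithms above. We complement it with an algorithm for all remaining cases.

\begin{theorem}[Informal version of Theorems \ref{thm:alg} and \ref{thm:hard}]
Let $q\ge3$, and consider ferromagnetic Potts RBMs with bounded parameters and arbitrary fields on $s$ of the colors. If $s\le\max(1,q-3)$, all Markov blankets can be recovered from $O(\log n)$ samples in time $O(n^2\log n)$. Otherwise, SQ algorithms need $n^{\Omega(d)}$ queries or tolerance $n^{-\Omega(d)}$ on models with Markov blankets of size at most $d$. For non-negative fields the same holds with threshold $\max(2,q-2)$.
\end{theorem}

Exhaustive search takes time $n^{O(d)}$, so the exponent in the lower bound has the right order. Goel's theorem thus extends to any number of colors if only one color carries a field, and it fails for SQ algorithms already with three colors and unrestricted fields.

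The case $s=q-2\ge2$ is the delicate one. There the unconditional form of Goel's covariance bound still holds (Lemma \ref{lem:cov}), so neighbors are never independent. Hard instances must have long-range correlations.

\paragraph{Our Techniques.}
We first suppose that something favors one of the two field-free colors over the other. We then build a group of nodes whose low-order dependencies cancel exactly, using an error-correcting code and Brouwer's fixed point theorem. To supply the missing bias, we attach all groups to a large low-temperature grid, which picks one of the two colors by itself. Finally, we hide all groups at once by random permutations.

The algorithm keeps a short list of candidate neighbors and repeatedly discards the one with the lowest score. Recoloring one cluster in the random-cluster representation shows that the scores sum to at most one, while every true neighbor scores at least a constant.

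\paragraph{Related Work.}
For binary RBMs with weights of both signs, the algorithms of \cite{GKK20,BB20} have exponents that grow with the norm of the weights or with the local number of latent nodes. The hardness results of \cite{BKM19,GKK20}, and the SQ lower bound of Bresler, Gamarnik and Shah \cite{BGS14} for Markov random fields, embed parities. Goel \cite[Section 5]{Goe19} observed that ferromagnetic RBMs cannot represent a parity, and Lemma \ref{lem:odds} is a Potts analogue of her observation. Bento and Montanari \cite{BM09} showed that long-range order defeats several specific algorithms for Ising models, although those models can be learned efficiently by other means \cite{Bre15}.

The effect of fields on approximate counting was studied by Goldberg and Jerrum \cite{GJ07} and, for general interactions with unrestricted fields, by Chen et al.\ \cite{CDG15}. The fact that three colors with fields can imitate a repulsive edge underlies the hardness of multiway cut \cite{DJP94} and the Potts result of \cite{GJ07}, and we use it too. The thresholds differ, however. Fields on three colors express multiway cut for every $q\ge3$, whereas learning with such fields is easy once $q\ge6$. Our use of a large gadget whose terminals are nearly independent given its phase follows an idea of Sly \cite{Sly10}.

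\section{Preliminaries}
Throughout, $q\ge3$ is fixed and ``RBM'' means a ferromagnetic Potts RBM.

\begin{definition}
An RBM is $(\alpha,\lambda)$-bounded if every non-zero weight is at least $\alpha$ and, at every node $w$, the sum of the incident weights plus $\|h_w\|_\infty$ is at most $\lambda$. The class $\mathcal A(s)$ consists of the RBMs whose fields vanish outside a fixed, known set of $s$ colors. The class $\mathcal A^+(s)$ consists of those whose fields are also non-negative.
\end{definition}

Renaming the colors, or adding a constant to a field, changes nothing essential. In an $(\alpha,\lambda)$-bounded RBM, each node takes each color with probability at least $\delta:=e^{-2\lambda}/q$, given the colors of any other nodes.

Let $N_2(u)$ be the set of observed nodes $v\ne u$ that share a latent neighbor with $u$. The \emph{two-hop degree} is $\max_u|N_2(u)|$. Our goal is to recover every $N_2(u)$. The next lemma, proved in the appendix, shows that this set is the Markov blanket of $u$.

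\begin{lemma}\label{lem:odds}
Let $p$ be the law of $(X_u,X_v)$ given the colors of all other observed nodes. The odds ratio $\frac{p(1,1)p(2,2)}{p(1,2)p(2,1)}$ equals $1$ if $v\notin N_2(u)$. Otherwise it is at least $1+\tau_0$, where $\tau_0=\big(\frac{\alpha\delta}{1+\alpha\delta}\big)^2$.
\end{lemma}

\paragraph{Remark.} If the two-hop degree is at most $d$, then $N_2(u)$ is the smallest set $S$ such that no $d$ further nodes change the law of $X_u$ given $X_S$. By Lemma \ref{lem:odds}, a set that misses a neighbor fails this test by a constant margin. So exhaustive search, as in \cite{BMS08}, succeeds for all fields with $O(\log n)$ samples and time $n^{O(d)}$.

\paragraph{Statistical Queries.} An SQ algorithm \cite{Kea98,FGR17} adaptively submits functions $\phi:[q]^n\to[-1,1]$. For each one it receives an adversarially chosen number within a \emph{tolerance} $\gamma$ of $\E\phi(X)$. Its computation is unrestricted.

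\paragraph{Clusters.} We use the Edwards--Sokal coupling \cite{ES88}. Given the colors, open each monochromatic edge $e$ independently with probability $1-e^{-J_e}$. The components of the open graph are called \emph{clusters}, and $u\leftrightarrow v$ means that $u$ and $v$ share a cluster. A set of open edges together with a coloring that is constant on clusters has probability proportional to
\begin{equation}\label{eq:ES}
\prod_{e\text{ open}}(e^{J_e}-1)\prod_w e^{h_w(\text{color of }w)} .
\end{equation}
In zero field, the clusters are colored independently and uniformly, and the open edges follow the \emph{random-cluster measure}. For any number $q'\ge1$ of colors, this measure has the following properties \cite[Chapters 3 and 4]{Gri06}.
\begin{itemize}
\item[(R1)] Any two decreasing events are non-negatively correlated.
\item[(R2)] Given all other edges, $e$ is closed with probability between $e^{-J_e}$ and $q'e^{-J_e}$.
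\item[(R3)] Given the edges outside a region, the law inside is a random-cluster measure with a boundary condition. It is stochastically increasing in the outside configuration, and is dominated by the \emph{wired} measure, in which the whole boundary is connected.
\end{itemize}
We also use the FKG inequality \cite{FKG71}: increasing functions have non-negative covariance under a log-supermodular law on a Boolean cube.

\section{Influence Scores}
In this section we prove the structural property behind the algorithm. It holds under either of two conditions on the fields.
\begin{itemize}
\item[(F1)] $h_w(1)\ge h_w(2)=h_w(3)$ at every node $w$. The fields on colors $4,\dots,q$ are arbitrary.
\item[(F2)] $h_w(2)\ge h_w(3)=\dots=h_w(q)$ at every node $w$. The field on color $1$ is arbitrary.
\end{itemize}
Up to renaming colors, (F1) covers $\mathcal A(q-3)$ and $\mathcal A^+(q-2)$, while (F2) covers $\mathcal A(1)$ and $\mathcal A^+(2)$.

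\begin{lemma}\label{lem:score}
Under (F1) or (F2) there is $\tau=\tau(q,\alpha,\lambda)>0$ with the following property. For each observed node $u$ and each set $S\not\ni u$ of observed nodes, there are scores $\Inf_u(v;S)\ge0$, $v\in S$, given by explicit functions of the law of $(X_u,X_S)$, such that
\[
\sum_{v\in S}\Inf_u(v;S)\le1\qquad\text{and}\qquad \Inf_u(v;S)\ge\tau\ \text{ for }v\in S\cap N_2(u).
\]
\end{lemma}

\begin{proof}[Proof under (F1)]
Let $A_S$ be the event that all nodes of $S$ have color $1$. Define
\[
\Inf_u(v;S)=\frac{\Pr[A_{S\setminus v},X_u=2,X_v=2]-\Pr[A_{S\setminus v},X_u=3,X_v=2]}{\Pr[A_S]} .
\]
In the second event the cluster of $u$ avoids $S$. Recoloring it from $3$ to $2$ preserves the weight \eqref{eq:ES}, and is a bijection onto the part of the first event where $u\not\leftrightarrow v$. So the numerator is the probability of
\[
B_v=\{A_{S\setminus v},\ X_u=2,\ u\leftrightarrow v\}.
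\]
On $B_v$, recolor the cluster of $u$ from $2$ to $1$. This map is injective and does not decrease \eqref{eq:ES}. In its image, $A_S$ holds and the cluster of $u$ meets $S$ exactly in $\{v\}$. The images for different $v$ are disjoint, so $\sum_v\Pr[B_v]\le\Pr[A_S]$.

Suppose that $u$ and $v$ share the latent neighbor $j$. Given $A_{S\setminus v}$, the nodes $u,j,v$ all have color $2$ with probability at least $\delta^3$. Both edges are then open with probability at least $(1-e^{-\alpha})^2$. Since $\Pr[A_{S\setminus v}]\ge\Pr[A_S]$, we may take $\tau=\delta^3(1-e^{-\alpha})^2$.
\end{proof}

Under (F2) we follow Goel's covariance argument, applied to the indicators $I_w$ of color $1$. In zero field, positive correlations for these indicators are known \cite{Cha96,Hag99}.

\begin{proof}[Proof under (F2)]
Normalize so that $h_w(q)=0$. For a set $E$ of edges, let $\mathcal Z(E)$ be the partition function on all nodes that uses only the colors $2,\dots,q$ and only the edges in $E$. It is increasing in $E$. Represent each field $h_w(2)\ge0$ by an edge to one extra vertex, which gives a zero-field model with $q-1$ colors. In its random-cluster measure on $E\cup E'$ and the extra edges, apply (R1) to the events that $E'\setminus E$ is closed and that $E\setminus E'$ is closed. This gives
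\[
\mathcal Z(E\cap E')\,\mathcal Z(E\cup E')\ge\mathcal Z(E)\,\mathcal Z(E').
\]
Write $E(A)$ for the set of edges inside $A$. The probability that $A$ is the set of nodes of color $1$ is proportional to
\[
\prod_{e\in E(A)}e^{J_e}\cdot\prod_{w\in A}\frac{e^{h_w(1)}}{\sum_{b\ge2}e^{h_w(b)}}\cdot\mathcal Z(E(A^c)).
\]
Every factor is log-supermodular in $A$, because $E(A\cap A')=E(A)\cap E(A')$ and $E(A\cup A')\supseteq E(A)\cup E(A')$.

Let $u,v$ share the latent neighbor $j$, and condition on the indicators of any other observed nodes. Put $p_t=\Pr[I_u=1\mid I_j=t]$. The law stays log-supermodular when the factor of the edge $uj$ is removed. By FKG, the odds ratio of $(I_u,I_j)$ is therefore at least $e^\alpha$, so
\[
p_1-p_0\ge(e^\alpha-1)p_0(1-p_1)\ge\alpha\delta^2 .
\]
The same holds for $v$. Applying FKG given $I_j$,
\begin{equation}\label{eq:covI}
\cov(I_u,I_v)\ge\cov\big(\E[I_u\mid I_j],\E[I_v\mid I_j]\big)\ge\delta^2(\alpha\delta^2)^2=\alpha^2\delta^6 .
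\end{equation}

List $S$ as $v_1<v_2<\cdots$ and let $M_i=\E[I_u\mid I_{v_1},\dots,I_{v_i}]$. Define
\[
\Inf_u(v_i;S)=\big(\E\,\cov(I_u,I_{v_i}\mid I_{v_1},\dots,I_{v_{i-1}})\big)^2=\big(\E[(M_i-M_{i-1})I_{v_i}]\big)^2 .
\]
This is at most $\E(M_i-M_{i-1})^2$, so the scores sum to at most $1$. By \eqref{eq:covI} we may take $\tau=\alpha^4\delta^{12}$.
\end{proof}

With only two field-free colors, the lower bound for neighbors survives.

\begin{lemma}\label{lem:cov}
Suppose that $q\ge4$ and $h_w(3)=h_w(4)$ at every node. Let $\sigma_u=\one[X_u=3]-\one[X_u=4]$. Then $\cov(\sigma_u,\sigma_v)\ge\delta^3(1-e^{-\alpha})^2$ for all $v\in N_2(u)$.
\end{lemma}
\begin{proof}
Exchanging the colors $3$ and $4$ on the cluster of $u$ preserves \eqref{eq:ES}. Hence $\E\sigma_u=0$ and $\E\sigma_u\sigma_v=\Pr[u\leftrightarrow v,\ X_u\in\{3,4\}]$. We bound this from below as we did $\Pr[B_v]$.
\end{proof}

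\paragraph{Remark.} In the setting of Lemma \ref{lem:cov}, if $\sum_v\cov(\sigma_u,\sigma_v)$ is bounded, then thresholding leaves a bounded number of candidates for $N_2(u)$ and learning is easy. In particular, no disjoint union of constant-size gadgets is a hard instance.

\section{Algorithm}
Algorithm \ref{alg} finds a small superset of $N_2(u)$ and then prunes it, as in \cite{Bre15,Goe19}.

\begin{algorithm}[h]
\caption{\textsc{EliminateCandidates}}\label{alg}
\textbf{Input} Samples, an observed node $u$\qquad \textbf{Output} The set $N_2(u)$
\begin{algorithmic}[1]
\STATE $S:=\emptyset$
\FOR{each observed node $v\ne u$}
\STATE Add $v$ to $S$
\STATE If $|S|>2/\tau$, remove an element of $S$ with the smallest empirical score
\ENDFOR
\STATE Return those $v\in S$ for which the empirical odds ratio of $(X_u,X_v)$, given that all nodes of $S\setminus v$ have color $1$, exceeds $1+\tau_0/2$
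\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Consider an $(\alpha,\lambda)$-bounded RBM that satisfies (F1) or (F2). This includes $\mathcal A(s)$ for $s\le\max(1,q-3)$ and $\mathcal A^+(s)$ for $s\le\max(2,q-2)$. Given $O_{q,\alpha,\lambda}(\log(n/\zeta))$ samples, with probability at least $1-\zeta$ Algorithm \ref{alg} returns $N_2(u)$ for every $u$. The total time is $O_{q,\alpha,\lambda}(n^2\log(n/\zeta))$.
\end{theorem}
\begin{proof}
\textbf{Estimates.} The algorithm uses marginals of at most $t=\lfloor2/\tau\rfloor+2$ nodes, whose atoms have mass at least $\delta^t$. The scores and odds ratios are Lipschitz functions of these marginals wherever all atoms exceed $\delta^t/2$. By Hoeffding's inequality and a union bound, with probability $1-\zeta$ all scores are accurate to $\tau/4$ and all odds ratios to $\tau_0/3$.

\textbf{Elimination.} When $|S|>2/\tau$, some true score is below $\tau/2$, so some empirical score is below $3\tau/4$. Every neighbor has empirical score at least $3\tau/4$. Hence no neighbor is ever removed.

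\textbf{Pruning.} At the end $S\supseteq N_2(u)$, so the law of $X_u$ given $X_S$ equals its law given all other observed nodes. The odds ratio is a function of this law, and Lemma \ref{lem:odds} shows that the output is correct. Each of the $O(n^2)$ steps takes time linear in the number of samples.
\end{proof}

The algorithm can also be run with $O(n^2)$ statistical queries of constant tolerance.

\section{Hardness of Learning Above the Threshold}
We now show that neither threshold in Theorem \ref{thm:alg} can be raised.

\begin{theorem}\label{thm:hard}
Consider $\mathcal A(s)$ with $s\ge\max(2,q-2)$, or $\mathcal A^+(s)$ with $s\ge\max(3,q-1)$. There is $c_q>0$ such that for every sufficiently large $d$ there is $\lambda=\lambda(q,d)$ for which the following holds for all large $n$. Suppose that an SQ algorithm makes $Q$ queries of tolerance $\gamma$ and, on every $(1,\lambda)$-bounded RBM in the class with $n$ observed nodes and two-hop degree at most $d$, recovers all sets $N_2(u)$ with probability at least $1/2$. Then $Q/\gamma^2\ge n^{c_qd}$.
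\end{theorem}

Let $K=\{3,4\}\cap[q]$. If all fields are constant on $K$, then subtracting constants puts the RBM in $\mathcal A(\max(2,q-2))$. We build such RBMs from three parts: blocks, groups of blocks, and a grid.

\paragraph{Blocks.}
A \emph{block} has three observed nodes, with state $\omega=(\omega_+,\omega_-,\omega_0)\in\Omega:=[q]^3$, and one latent node $y$. The observed node indexed by $0$ is its \emph{terminal}. Let
\[
H(\omega,y)=2\cdot\one[\omega_+=y]+2\cdot\one[\omega_-=y]+\one[\omega_0=y]+\one[\omega_+=1]+\one[\omega_-=1]+\one[y=2]-10V,
\]
where $V$ counts the violations among
\[
\omega_+\in\{1,2\},\qquad\omega_-\in\{1\}\cup K,\qquad\omega_0\in K,\qquad y\in\{2\}\cup K .
\]
For $\beta_0\ge1$, the weight $e^{\beta_0H}$ defines an RBM with fields constant on $K$. Let $\psi$ be its observed law. The maximum of $H$ is $4$. It is attained exactly at $\omega=(2,1,b)$, $y=2$ and at $\omega=(1,b,b)$, $y=b$, for $b\in K$. So $\psi$ tends to the uniform law on these states $\omega$ as $\beta_0\to\infty$.

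Among them, the two states with terminal color $3$ are
\[
\xi^+=(2,1,3)\qquad\text{and}\qquad\xi^-=(1,3,3).
\]
We call these two states \emph{good} and all other states \emph{bad}. A good block stores a sign: in $\xi^\sigma$, node $\sigma$ avoids color $1$ and node $-\sigma$ has color $1$. A latent node with positive weights can therefore test for either sign.

\paragraph{Groups.}
Bad states have constant probability and are seen by the learner, so their dependencies must cancel too. The next lemma achieves this exactly.

\begin{lemma}\label{lem:group}
There is an integer $C_0=C_0(q)$ such that for every $r\ge1$ and $k=C_0r$ there are $\epsilon>0$ and $\lambda_0$ with the following property. Let $\mu$ be any law on $\Omega$ with $\mu(\xi^+),\mu(\xi^-)\ge1/3$ and $\mu(\mathrm{bad})\le\epsilon$. Then there is $F:\Omega^k\to[1/\lambda_0,\lambda_0]$ such that:
\begin{itemize}
\item[(a)] $F$ is proportional to the observed law of a $(1,\lambda_0)$-bounded RBM on $3k$ observed nodes. Its fields are constant on $K$, and some latent node is adjacent to all $k$ terminals.
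\item[(b)] $P=F\mu^{\otimes k}$ is a probability distribution under which any $r$ blocks are i.i.d.
\end{itemize}
\end{lemma}

\begin{proof}
We write $C$ for constants that depend only on $q$ and may change between lines. Let $L$ be an integer, and put
\[
\Delta=Lk/30,\qquad\Theta=Lr+k .
\]
Since $\Theta/\Delta=30(1/C_0+1/L)$, we can choose $L$ and $C_0$, depending only on $q$, so that $C\Theta\le\Delta/2$ for each of the finitely many constants $C$ below. We choose $\epsilon$ last.

For $f:\Omega^k\to\mathbb R$ and $T\subseteq[k]$, let $f_T$ be the function of $x_T$ obtained by integrating the other blocks against $\mu$. Put $\|f\|_{(r)}=\max_{|T|\le r}\|f_T\|_\infty$.

We first define a mixture of product functions that satisfies (b), and whose weights can absorb any small error. We then approximate this mixture by an RBM.

\medskip\noindent\textbf{Tilts of one block.}
Let $\mathcal B=[q]\setminus\{1,4\}$ and $R=|\mathcal B|$. For $b\in\mathcal B$ let $\kappa_b(x)=\one[x=b]-\one[x=1]$. Together these functions distinguish all $q$ colors. The functions
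\[
\omega\mapsto\exp\Big(\sum_{b,v}t_{bv}\kappa_b(\omega_v)\Big),\qquad t\in\mathbb Z_{\ge0}^{\mathcal B\times\{+,-,0\}},
\]
include the constant $1$, are closed under products, and separate the points of $\Omega$. Hence they span $\mathbb R^\Omega$. Fix a spanning list of $2^{p-1}$ vectors $t$, where $p=p(q)$. A \emph{label} is a pair $a=(\sigma,t)$ with $\sigma\in\{+,-\}$ and $t$ in the list. We identify the set $\mathcal L$ of labels with $\mathbb F_2^p$, the first bit being $\sigma$.

For $a=(\sigma,t)$ define
\[
J^a_{bv}=t_{bv}+L\cdot\one[v\in\{\sigma,0\}],\qquad
u_{ab}(\omega)=\sum_vJ^a_{bv}\big(\kappa_b(\omega_v)-\kappa_b(\xi^\sigma_v)\big).
\]
Node $\sigma$ has color $1$ in $\xi^{-\sigma}$ but not in $\xi^\sigma$, and the two terminals agree. Therefore
\begin{equation}\label{eq:u}
u_{ab}(\xi^\sigma)=0,\qquad u_{ab}(\xi^{-\sigma})\le-L+C,\qquad|u_{ab}|\le CL .
\end{equation}
Let $g_a=\exp(\sum_bu_{ab})/Z_a$, where $Z_a$ makes $\E_\mu g_a=1$. For small $\epsilon$, \eqref{eq:u} gives $Z_a\in[1/3,2]$.

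The $g_a$ with $\sigma=+$ are our spanning functions, multiplied by scalars and by one common function, all with values in $[e^{-CL},e^{CL}]$. So there is a linear map $U:\mathbb R^\Omega\to\mathbb R^{\mathcal L}$ such that, for uniform $a\in\mathcal L$,
\begin{equation}\label{eq:U}
f=\E_a[(Uf)(a)\,g_a]\qquad\text{and}\qquad\|Uf\|_\infty\le e^{CL}\|f\|_\infty .
\end{equation}
Integrating against $\mu$ gives $\E_a(Uf)(a)=\E_\mu f$.

\medskip\noindent\textbf{A code.}
There is a set $\mathcal C\subseteq\mathcal L^k$ of size at most $2^k$ with two properties. First, any $2r$ coordinates of a uniform $c\in\mathcal C$ are independent and uniform. Second, the sign vectors of distinct codewords differ in at least $k/4$ places.

Indeed, take the image of a uniformly random linear map $\mathbb F_2^D\to\mathcal L^k$ with $D=\lfloor k/10\rfloor$. The first property fails with probability at most $\binom k{2r}2^{2rp-D}\le2\big((eC_0/2)^22^{2p-C_0/10}\big)^r$. The second fails with probability at most $2^De^{-k/8}$. For large $C_0$ the sum is less than $1$.

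\medskip\noindent\textbf{The mixture.}
For $w\in\mathbb R^{\mathcal C}$ put
\[
G_w(x)=\E_{c\in\mathcal C}\Big[w_c\prod_{i=1}^kg_{c_i}(x_i)\Big].
\]
For the all-ones vector and $\bar g=\E_ag_a$ we have
\begin{equation}\label{eq:G1}
(G_{\one})_T=\prod_{i\in T}\bar g(x_i)\qquad(|T|\le r).
\end{equation}
We claim that there is a linear map $\Psi:\mathbb R^{\Omega^k}\to\mathbb R^{\mathcal C}$ with
\begin{equation}\label{eq:Psi}
(G_{\Psi f})_T=f_T\quad(|T|\le r),\qquad\|\Psi f\|_\infty\le e^{C\Theta}\|f\|_{(r)} .
\end{equation}

Let $\hat f=U^{\otimes k}f$. For uniform $a\in\mathcal L^k$ we have $\E[\hat f\mid a_T]=U^{\otimes T}f_T$. Let $\Psi f$ be the restriction to $\mathcal C$ of the truncated Hoeffding decomposition
\[
\hat f^{\le r}=\sum_{|T|\le r}\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\E[\hat f\mid a_{T'}] .
\]
It has at most $3^k$ terms, each bounded by $e^{CLr}\|f\|_{(r)}$, which gives the norm bound. For $|T|\le r$,
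\[
(G_{\Psi f})_T=\E_{c}\Big[\hat f^{\le r}(c)\prod_{i\in T}g_{c_i}\Big]
=\E_{a}\Big[\hat f^{\le r}(a)\prod_{i\in T}g_{a_i}\Big]
=\E_{a}\Big[(U^{\otimes T}f_T)(a_T)\prod_{i\in T}g_{a_i}\Big]=f_T .
\]
The second equality holds because each term involves at most $2r$ coordinates. The third uses $\E[\hat f^{\le r}\mid a_T]=\E[\hat f\mid a_T]$, and the last is \eqref{eq:U}. This proves \eqref{eq:Psi}.

\medskip\noindent\textbf{The RBM.}
Let $w\in[1/2,3/2]^{\mathcal C}$. For each $(c,b)\in\mathcal C\times\mathcal B$ create a latent node, joined to node $v$ of block $i$ with the integer weight $J^{c_i}_{bv}$. It is adjacent to every terminal. Define
\[
\varphi_{cb}(x)=\Delta+\frac1R\log\frac{w_c}{\prod_iZ_{c_i}}+\sum_iu_{c_ib}(x_i).
\]
This equals $\sum_{i,v}J^{c_i}_{bv}\kappa_b(x_{iv})$ plus a constant. Give the latent node this constant as its field on color $b$, and also on color $4$ when $b=3$ and $q\ge4$. Give it field $0$ on color $1$, and a large negative field $-\Gamma$ on all remaining colors. At each observed node, put minus the sum of its incident weights on color $1$, and zero on the other colors. All these fields are constant on $K$.

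Summing out the node $(c,b)$, and including its share of the observed fields, gives the factor
\begin{equation}\label{eq:factor}
1+\eta_{cb}(x)+\big(1+\eta'_{cb}(x)\big)e^{\varphi_{cb}(x)} .
\end{equation}
Here $\eta_{cb}\ge0$ comes from the colors with field $-\Gamma$. We take $\Gamma=\Gamma(q,r)$ large enough that $\eta_{cb}\le e^{-\Delta}$ everywhere. The term $\eta'_{cb}$ is zero unless $b=3$ and $q\ge4$, in which case
\[
\eta'_{c3}(x)=\exp\Big(\sum_{i,v}J^{c_i}_{3v}\big(\one[x_{iv}=4]-\one[x_{iv}=3]\big)\Big).
\]
Let $F_w$ be $e^{-R\Delta}/|\mathcal C|$ times the product of all factors \eqref{eq:factor}. The normalization is chosen to match
\begin{equation}\label{eq:Gw}
G_w=\frac{e^{-R\Delta}}{|\mathcal C|}\sum_c\exp\Big(\sum_b\varphi_{cb}\Big).
\end{equation}
The parameters of the RBM and the functions $F_w$, $1/F_w$, $G_w$ are all bounded by some $\lambda_0(q,r)$, uniformly in $w$ and $\mu$. So every $F_w$ satisfies (a).

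\medskip\noindent\textbf{At most one codeword is active.}
Suppose that $x$ has at most $r$ bad blocks. A good block has no node of color $4$, and its terminal has color $3$. Hence $\eta'_{cb}(x)\le e^{CLr-L(k-r)}\le e^{-\Delta}$.

Let $\rho_c$ be the number of good blocks whose sign differs from the sign given by $c$. By \eqref{eq:u},
\[
\varphi_{cb}(x)\le\Delta-L\rho_c+C\Theta .
\]
Distinct codewords satisfy $\rho_c+\rho_{c'}\ge k/4-r\ge k/5$. Let $c^*$ minimize $\rho_c$. Every $c\ne c^*$ then has $L\rho_c\ge Lk/10=3\Delta$, so $\varphi_{cb}\le-\Delta$. Its factors lie in $[1,1+3e^{-\Delta}]$. There are at most $R2^k$ such factors, so their product lies in $[1,1+e^{-\Delta+C\Theta}]$. These codewords contribute at most $e^{-\Delta}$ to \eqref{eq:Gw}.

Each factor of $c^*$ is at most $e^{\Delta+C\Theta}$, and differs from $e^{\varphi_{c^*b}}$ by at most $e^{C\Theta}$. So the product of all factors differs from $\exp(\sum_b\varphi_{c^*b})$ by at most $e^{(R-1)\Delta+C\Theta}$. Comparing with \eqref{eq:Gw},
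\[
|F_w(x)-G_w(x)|\le e^{-\Delta+C\Theta}.
\]
Now fix $|T|\le r$ and any $x_T$, and draw the other blocks from $\mu$. They are all good with probability at least $1-k\epsilon$. For small enough $\epsilon=\epsilon(q,r)$ it follows that
\begin{equation}\label{eq:err}
\|F_w-G_w\|_{(r)}\le e^{-\Delta+C\Theta}+k\epsilon\lambda_0\le2e^{-\Delta+C\Theta}.
\end{equation}

\medskip\noindent\textbf{Exact cancellation.}
By \eqref{eq:Psi} and \eqref{eq:err}, $\|\Psi(F_w-G_w)\|_\infty\le e^{-\Delta+C\Theta}\le1/2$. So the continuous map $w\mapsto\one-\Psi(F_w-G_w)$ sends $[1/2,3/2]^{\mathcal C}$ into itself. By Brouwer's theorem it has a fixed point $w$. For this $w$ and all $|T|\le r$,
\[
(F_w)_T=(G_w)_T+\big(G_{\Psi(F_w-G_w)}\big)_T=(G_{\one})_T .
\]
By \eqref{eq:G1}, $F_w\mu^{\otimes k}$ has total mass $1$ (take $T=\emptyset$), and any $r$ of its blocks have law $(\bar g\mu)^{\otimes r}$.
\end{proof}

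\paragraph{The Grid.}
Lemma \ref{lem:group} needs terminals that strongly prefer color $3$ to color $4$. No allowed field can do this, so we use the phase of a low-temperature grid. The proof of the next lemma is in the appendix.

\begin{lemma}\label{lem:grid}
For every $\epsilon_1>0$ there are $\beta\ge1$ and $\epsilon_2>0$ such that the following holds for all large $M$. There is a zero-field RBM with all edge weights $\beta$, maximum degree $4$, latent degree $2$ and $O(M^5)$ observed nodes. It has $M$ observed terminals, no two with a common neighbor, whose joint law is pointwise within a factor $1\pm e^{-M}$ of
\[
\frac1q\sum_{b\in[q]}\prod_{i=1}^Mp_b(z_i),\qquad p_b(z)=\theta\cdot\one[z=b]+\frac{1-\theta}q,
\]
for some $\theta\in[1-\epsilon_1,1-\epsilon_2]$.
\end{lemma}

\paragraph{The Hard Models.}
Arrange $kN$ blocks in an $N\times k$ array. Given permutations $\pi=(\pi_1,\dots,\pi_k)$ of $[N]$, let group $j$ consist of the blocks in positions $(\pi_i(j),i)$, $i\in[k]$. For a law $P$ on $\Omega^k$, let $D_\pi$ be the law under which the groups are independent and each has law $P$.

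\begin{lemma}\label{lem:models}
Fix either class in Theorem \ref{thm:hard}, an integer $r$, and $k=C_0r$. There are $\lambda,\kappa>0$ such that for all large $N$ the following exist: a law $P$ on $\Omega^k$, with atoms at least $\kappa$, under which any $r$ blocks are i.i.d.; a randomized map $\Xi$ that does not depend on $\pi$; and for each $\pi$ a $(1,\lambda)$-bounded RBM $\mathcal M_\pi$ in the class, such that:
\begin{itemize}
\item[(a)] $\mathcal M_\pi$ has $O(N^5)$ observed nodes and two-hop degree at most $3k+3$. Two terminals are two-hop neighbors exactly when they lie in the same group.
\item[(b)] The observed law of $\mathcal M_\pi$ is within total variation distance $O(2^{-N})$ of $\Xi(D_\pi)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Arbitrary fields.}
Put $m_b=\sum_\omega\psi(\omega)p_b(\omega_0)$ and $\mu(\omega)=\psi(\omega)p_3(\omega_0)/m_3$. As $\beta_0\to\infty$ and $\theta\to1$, the law $\mu$ tends to the uniform law on $\{\xi^+,\xi^-\}$. In the same limit $m_3\to1/|K|$, and $m_b\to0$ for $b\notin K$. Fix $\beta_0$ and $\epsilon_1$ so that, for all $\theta\ge1-\epsilon_1$, Lemma \ref{lem:group} applies to $\mu$ and
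\begin{equation}\label{eq:phase}
\lambda_0m_b^k\le m_3^k/2\qquad(b\notin K).
\end{equation}
Take the grid of Lemma \ref{lem:grid} with $M=kN$, and take $F$ and $P$ from Lemma \ref{lem:group} for the resulting $\theta$. Since $\theta\le1-\epsilon_2$, the atoms of $P$ are bounded below uniformly in $N$.

To form $\mathcal M_\pi$, identify the terminals of the blocks with those of the grid, and attach a copy of the RBM of Lemma \ref{lem:group} to each group, adding fields at shared nodes. All fields are constant on $K$, the bound $\lambda$ does not depend on $N$, and (a) holds.

Up to a factor $1\pm e^{-M}$, the joint law of all blocks is proportional to
\[
\sum_{b\in[q]}\ \prod_{\text{groups}}\Big(F(x_{\text{group}})\prod_{\text{blocks }\omega\text{ of the group}}\psi(\omega)p_b(\omega_0)\Big).
\]
The term $b=3$ equals $m_3^{kN}D_\pi$. If $q\ge4$, the term $b=4$ is its image under the exchange of colors $3$ and $4$, because $F$ and $\psi$ are invariant under this exchange. By \eqref{eq:phase}, every other term has total mass at most $2^{-N}m_3^{kN}$.

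The map $\Xi$ has two steps. If $q\ge4$, it first exchanges colors $3$ and $4$ everywhere with probability $1/2$. It then draws the other grid nodes from their conditional law given the terminals. This conditional law does not depend on $\pi$, so (b) follows.

\textbf{Non-negative fields.}
For $q=3$, adding constants puts the models above in $\mathcal A^+(3)$. For $q\ge4$ it suffices to make color $4$ a minimizer of every field, and no grid is needed.

In the proof of Lemma \ref{lem:group}, give color $4$ the field $-\Gamma$ at every latent node, with $\Gamma$ larger than the absolute values of the other latent fields. Then $\eta'_{cb}=0$ and the proof is otherwise unchanged. In the blocks, use $K=\{3\}$, subtract a further $10$ from $H$ for each node of color $4$, and take $\mu=\psi$. For large $\beta_0\ge\lambda_0$, the lemma applies and color $4$ minimizes every field. The disjoint union of the groups has observed law exactly $D_\pi$.
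\end{proof}

It remains to show that the grouping is hard to find. The last ingredient is also proved in the appendix.

\begin{lemma}\label{lem:shuffle}
Let $P$ be a law on $\Sigma^k$, with $\Sigma$ finite and all atoms at least $\kappa$, under which any $r$ coordinates are independent. Let $P_0$ be the product of its marginals. Draw an $N\times k$ array with independent rows from $P$, and permute its columns by independent uniform permutations of the $N$ entries. The result is within total variation distance $O_{|\Sigma|,k,\kappa}(N^{-(r-1)/2})$ of $P_0^{\otimes N}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take $r=\lfloor(d-3)/(3C_0)\rfloor$ and $N=\Theta(n^{1/5})$, and pad the models of Lemma \ref{lem:models} with isolated nodes. Implied constants may depend on $q$ and $d$. Let $\pi$ be uniform and let $D_0=P_0^{\otimes N}$.

\textbf{One query.} For a query $\phi$, let $a_\phi$ be its mean under $\Xi(D_0)$, and put $f(x)=\E\phi(\Xi(x))-a_\phi$. Then $|f|\le2$, $\E_{D_0}f=0$, and
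\[
\E_\pi(\E_{D_\pi}f)^2=\E_\pi\,\E_{(x,x')\sim D_\pi\otimes D_\pi}[f(x)f(x')].
\]
View $(x,x')$ as one array over $\Sigma=\Omega^2$. It is the shuffled array of Lemma \ref{lem:shuffle} for the row law $P\otimes P$, under which any $r$ coordinates are independent. So its law is within $O(N^{-(r-1)/2})$ of $D_0\otimes D_0$, where $f(x)f(x')$ has mean zero. With Lemma \ref{lem:models}(b), this gives
\begin{equation}\label{eq:query}
\E_\pi\big(\E_{\mathcal M_\pi}\phi-a_\phi\big)^2=O(N^{-(r-1)/2}).
\end{equation}

\textbf{Many queries.} Let the oracle answer $a_\phi$ whenever this is within tolerance, and answer exactly otherwise. Fix the algorithm's random bits and consider the run in which every answer is $a_\phi$. Its queries and its output do not depend on $\pi$. By \eqref{eq:query}, Markov's inequality and a union bound, the actual run differs from it with probability $O(Q\gamma^{-2}N^{-(r-1)/2})$.

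The sets $N_2(u)$ determine the groups, so a fixed output is correct with probability at most $1/N!$. Success with probability $1/2$ therefore requires
\[
Q/\gamma^2=\Omega(N^{(r-1)/2})=\Omega(n^{(r-1)/10}).
\]
For large $d$ and $n$ this exceeds $n^{c_qd}$ with $c_q=1/(40C_0)$.
\end{proof}

\section{Conclusions and Open Problems}
We have found the largest number of colors that can carry external fields, signed or non-negative, before SQ learning of ferromagnetic Potts RBMs costs $n^{\Theta(d)}$. For signed fields and $q\ge4$, three field-free colors suffice and two do not, even though two already force neighbors to be correlated.

Our lower bound is unconditional, but it applies only to SQ algorithms. We do not know a reduction from sparse parity with noise. The hard models use exponentially many latent nodes per group, and it would be interesting to have examples with $\lambda$ polynomial in $d$. The constants in Theorem \ref{thm:alg} are doubly exponential in $\lambda$, as in \cite{Goe19}, and we have not tried to improve them. Finally, one could ask for a classification of all convex cones of fields. We do not know whether (F1) and (F2) are the only sources of tractability.

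\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:odds}]
The odds ratio is a product over the common latent neighbors $j$ of $u$ and $v$. Fix such a node. Let $\nu$ be the law of $Y_j$ given the other observed nodes, with its edges to $u$ and $v$ deleted. Then $\nu_b\ge\delta$ for all $b$. Put $A=e^{J_{uj}}-1\ge\alpha$ and $B=e^{J_{vj}}-1\ge\alpha$. Up to a constant, $j$ contributes the factor
\[
1+A\nu_b+B\nu_{b'}+AB\nu_b\one[b=b']=(1+A\nu_b)(1+B\nu_{b'})+AB\nu_b\big(\one[b=b']-\nu_{b'}\big)
\]
to $p(b,b')$. Dividing by $(1+A\nu_b)(1+B\nu_{b'})$ does not change the odds ratio. After this division, the diagonal entries are at least $1$ and the off-diagonal entries are at most $1-\tau_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
This is a standard Peierls argument. Let $\ell=M^2$. Take the rectangle in $\mathbb Z^2$ formed by $M$ disjoint boxes of radius $3\ell$ placed side by side. The terminals are their centers, and $\Lambda_i(t)$ denotes the box of radius $t$ around terminal $i$. Make the vertices observed, and subdivide each edge by a latent node with two weights $\beta$. Summing out the latent nodes gives the Potts model on the rectangle with coupling $\beta'$, where
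\[
e^{\beta'}=\frac{e^{2\beta}+q-1}{2e^\beta+q-2}.
\]
We work with its random-cluster measure. By (R2), under any boundary condition, any $t$ given edges are all closed with probability at most $\rho^t$, where $\rho=qe^{-\beta'}$. We can make $\rho$ as small as we like by increasing $\beta$.

Let $A_i$ be the event that terminal $i$ is joined by an open path to the boundary of $\Lambda_i(2\ell)$. Let $\theta$ be its probability under the wired measure on $\Lambda_i(3\ell)$. The event fails if the four edges at the terminal are closed. If it fails, a dual circuit of closed edges surrounds the terminal. So for large $\beta$,
\[
\epsilon_2:=e^{-4\beta'}\le1-\theta\le\sum_{t\ge4}t(3\rho)^t\le\epsilon_1 .
\]

Let $\mathcal G$ be the event that each annulus $\Lambda_i(2\ell)\setminus\Lambda_i(\ell)$ and $\Lambda_i(3\ell)\setminus\Lambda_i(2\ell)$ contains an open circuit around its hole, and that the central horizontal strip of $2\ell+1$ rows has an open left-right crossing. If $\mathcal G$ fails, planar duality gives a self-avoiding dual path across $\ell$ closed edges. This has probability $O(M\ell^2)(3\rho)^\ell\le e^{-\ell}$. The same bound holds for the circuits in box $i$, given all edges outside that box.

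Condition on the edges outside $\Lambda_i(3\ell)$. By (R3), the increasing event $A_i$ has probability at most $\theta$. Condition further on the outermost open circuit in $\Lambda_i(3\ell)\setminus\Lambda_i(2\ell)$, if there is one. The law inside it is wired, so by (R3) it dominates the restriction of the wired measure on $\Lambda_i(3\ell)$. Hence the probability of $A_i$, given the edges outside its box, lies in $[\theta-e^{-\ell},\theta]$. It follows that the indicators of $A_1,\dots,A_M$ are within total variation distance $Me^{-\ell}$ of independent Bernoulli$(\theta)$ variables.

On $\mathcal G$, all terminals for which $A_i$ holds lie in one cluster, through the inner circuits and the crossing. Each other terminal is the only terminal in its cluster. Coloring the clusters shows that the law of the terminals is within distance $(M+1)e^{-M^2}$ of the stated mixture. Every atom of that mixture has mass at least $(\epsilon_2/q)^M$, so the relative error is at most $e^{-M}$ for large $M$.
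\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shuffle}]
We use Lindeberg's replacement method. Both laws are invariant under permutations within each column, so it suffices to compare the joint laws of the $k$ column histograms.

Fix $o\in\Sigma$. Encode a row $x$ by the indicators $V_j=\one[x_i=\omega]$, indexed by $j=(i,\omega)$ with $\omega\ne o$. The histograms are determined by the sum of these vectors over the rows. Identify $P$ and $P_0$ with the generating polynomials
\[
\E\prod_jz_j^{V_j}=\sum_A\E\Big[\prod_{j\in A}V_j\Big]\prod_{j\in A}(z_j-1).
\]
Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. We must bound $\|P^N-P_0^N\|$. Since any $r$ coordinates are independent,
\begin{equation}\label{eq:diff}
P-P_0=\sum_{|A|\ge r+1}c_A\prod_{j\in A}(z_j-1),\qquad|c_A|\le1 .
\end{equation}

Put $\kappa'=\kappa^k$. For each $j$, both $P$ and $P_0$ are mixtures in which $(1+z_j)/2$ has weight $2\kappa'$. Also, $\|(z_j-1)(\frac{1+z_j}2)^t\|$ is twice the largest binomial probability, and so is at most $2/\sqrt{t+1}$. If $W$ is a product of $N'$ factors, each equal to $P$ or $P_0$, then with $t\sim\mathrm{Bin}(N',2\kappa')$,
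\begin{equation}\label{eq:smooth}
\|(z_j-1)W\|\le\E\frac2{\sqrt{t+1}}\le\frac2{\sqrt{2\kappa'N'}} .
\end{equation}

Now write $P^N-P_0^N=\sum_{i=0}^{N-1}(P-P_0)P^iP_0^{N-1-i}$ and substitute \eqref{eq:diff}. In each term, split the $N-1$ factors into $r+1$ nearly equal parts, and pair each part with one factor $z_j-1$. The remaining factors $z_j-1$ have norm $2$. By \eqref{eq:smooth}, the term has norm $O(N^{-(r+1)/2})$. Summing the $O(N)$ terms proves the lemma.
\end{proof}

\end{document}
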